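# PRUNE, SPLIT, AND STALL: A DIOPHANTINE BARRIER FOR BLOCK DESCENT ON UNBALANCED OPTIMAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the Main Diagonal Block (MDB) method for T-Sparse Unbalanced Optimal Transport scales with the resolution. Its known rates involve an unspecified quadratic growth constant. We determine the worst-case order of this constant on a grid of $N$ pixels in dimension $d\ge2$, with Euclidean cost and a power divergence of order $p\in(1,2]$. The pruning radius $T\ge\sqrt5$ and the penalty $\rho\ge2(p-1)T$ are fixed, and the nonzero masses lie in a fixed, sufficiently wide range. The constant is $N^{r+o(1)}$, where $r$ is the dimension over $\mathbb Q$ of the span of the unpruned arc lengths. For $n\times n$ images and $T=4$ this is $n^{10+o(1)}$, whereas integer-valued costs give $O(n^4)$. For $p=2$ we also determine the worst-case number of iterations. From the zero plan, both random and greedy MDB need order $\min\{1/\varepsilon,\ N^{r+o(1)}+N^2\log(1/\varepsilon)\}$ iterations to reach a small gap $\varepsilon$ per pixel. The lower bounds use a space-filling lattice polygon whose two perfect matchings are almost tied. The upper bounds use Schmidt's subspace theorem.

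## 1 INTRODUCTION

Unbalanced Optimal Transport (UOT) compares positive measures of different total mass by penalizing the marginals of a plan instead of prescribing them (Liero et al., 2018). For measures $\mu,\nu$, a cost $c$ and a Csiszár divergence $\mathrm D_\phi$, it minimizes

$$F(\pi)=\langle c,\pi\rangle+\rho\big(\mathrm D_\phi(\pi^{(1)}|\mu)+\mathrm D_\phi(\pi^{(2)}|\nu)\big)\tag{1}$$

over plans $\pi\ge0$ with marginals $\pi^{(1)},\pi^{(2)}$.

The paper *Prune and Split* (Anonymous, 2027), henceforth P&S, attacks (1) in two stages. It removes the arcs of cost above $T$, which gives the T-Sparse UOT (TSUOT) problem. It then splits the remaining arcs into separable blocks and updates one block at a time, which gives the MDB method. For the quadratic divergence on a grid, the complexity in Table 1 of P&S amounts to $O(T^d\log(1/\varepsilon))$ iterations at every resolution. This count treats a quadratic growth constant $\tilde\mu$ as fixed.

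We ask how small a bound on $\tilde\mu$ can be, and whether $\tilde\mu$ really governs the method. Since MDB spreads mass locally, one might expect the diffusive time $N^2$ of a path through all $N$ pixels to be the worst case. Integer-valued costs do satisfy $\tilde\mu=O(N^2)$. The Euclidean cost, used in the image experiments of P&S, behaves differently. Two plans with the same marginals can be far apart while their costs differ by a tiny integer combination of square roots, and the method then drifts very slowly from one to the other. Under our assumptions, each new square root admitted by the pruning radius costs another factor $N$.

### 1.1 Related Works

The TSUOT formulation goes back to Schmitzer (2019). Auricchio et al. (2026) study a truncated UOT problem and analyze a Frank–Wolfe method under a growth-type condition. Such conditions are usually derived from the bound of Hoffman (1952), as in Necoara et al. (2019), which does not display the dependence on the resolution. Explicit global rates are known for first-order methods on transport and other totally unimodular linear programs with integer or rational data (Hinder, 2024; Lu & Yang, 2024). They depend on the precision of the data, so they do not cover exact Euclidean lengths. Cole et al. (2024) design a different first-order scheme for linear programs, governed by circuit imbalances. Our error bound uses the conformal decomposition that is standard in that literature. The gap between the best and second-best vertex is also known to control entropic regularization (Weed, 2018).

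The closest construction is due to Bhore et al. (2024). They place $2k$ points in a planar grid of side $O(k^5)$ so that the two best Euclidean matchings differ by at most $1/(k-1)!$. The idea of laying a pigeonhole near-tie along one cycle with long chords is already in their work. Their arcs have length at least $k^4$, so none survives a fixed pruning radius. Eisenbrand et al. (2024) bound integer combinations of fixed square roots from below by the subspace theorem and from above by the pigeonhole principle. We use the same two arithmetic tools. We know of no earlier result that determines the exponent of a growth constant, or of an iteration count, for Euclidean transport with bounded arcs.

### 1.2 Our Contribution

We prove three main results, all under the assumptions stated in the abstract and made precise in (A) below.

First, the worst-case growth constant is $N^{r+o(1)}$ (Theorem 1). The hard instance uses only short arcs, fills a constant fraction of the grid, and has masses of bounded ratio.

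Second, for $p=2$ we find the worst-case complexity of both MDB variants from the zero plan, at every sufficiently small accuracy, up to constants and the $o(1)$ in the exponent (Theorem 2). In particular, MDB has no resolution-independent linear rate.

Third, from an unfavourable starting plan the barrier persists under any separable partition, any selection rule and exact block minimization. For $p=2$, projected gradient descent with momentum can only halve the exponent (Theorem 3).

The proofs are collected in Appendix A.

## 2 PRELIMINARIES AND MODEL DESCRIPTION

Let $X=[n]^d$ and $N=n^d$. Let $\mathcal M_\tau$ be the set of measures on $X$ with all masses in $\{0\}\cup[\tau,1]$. A pair $\mu,\nu\in\mathcal M_\tau$ defines a bipartite graph. Its nodes are the *sources* in the support of $\mu$ and the *targets* in the support of $\nu$, and node $i$ has mass $m_i$. An *arc* $e$ joins a source and a target at Euclidean distance $c_e\le T$.

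We use the power divergences of P&S, given by $\phi_p(x)=\frac{x^p-p(x-1)-1}{p(p-1)}$ with $1<p\le2$. Set $\alpha=p-1$ and $R=\rho/\alpha$. With $y_i=\sum_{e\ni i}\pi_e$, the TSUOT objective is

$$F(\pi)=\sum_ec_e\pi_e+\sum_if_i(y_i),\qquad f_i(y)=\rho m_i\phi_p(y/m_i),\qquad f_i'(y)=R\big((y/m_i)^\alpha-1\big).\tag{2}$$

Let $\Pi^\star$ be its set of minimizers over $\pi\ge0$. Put $\Delta(\pi)=F(\pi)-\min F$ and $\mathcal L_0=\{\pi\ge0:F(\pi)\le F(0)\}$. On $\mathcal L_0$ we have $\Delta\le F(0)\le2\rho N$.

**Definition 1.** *The growth constant $\tilde\mu$ of an instance is the least number such that $\operatorname{dist}(\pi,\Pi^\star)^2\le\tilde\mu\,\Delta(\pi)$ on $\mathcal L_0$. We write $G(n)$ for its supremum over $\mu,\nu\in\mathcal M_\tau$.*

**The MDB method.** A partition of the arcs is *good* if no two arcs of a block share a node. With lexicographic pixel order and $n>2T$, the diagonal blocks of P&S are the sets $B_v$ of arcs $(x,x+v)$, for the $K$ vectors $v\in\mathbb Z^d$ with $\|v\|\le T$. An iteration selects a block and adds to each of its variables the minimizer of

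$$\partial_eF(\pi)\,\delta+\tfrac{L^\star}{1+\alpha}|\delta|^{1+\alpha}\qquad\text{over }\delta\ge-\pi_e.\tag{3}$$

Here $L^\star$ is the largest Hölder constant of the gradient on a block. Let $H_v\ge0$ be minus the sum of the minima (3) over $B_v$. Updating $B_v$ decreases $F$ by at least $H_v$. R-MDB picks $v$ uniformly at random, and GS-MDB picks a maximizer of $H_v$. For $p=2$, $L^\star$ is the maximum of $\rho(1/m_i+1/m_j)$ over the arcs $(i,j)$.

**Arithmetic of the arcs.** Each nonzero lattice length is uniquely $k\sqrt q$ with $k\in\mathbb N$ and $q$ squarefree.

**Definition 2.** *Let $\mathcal Q_d(T)$ be the set of squarefree $q$ arising from vectors $v\in\mathbb Z^d$ with $0<\|v\|\le T$. The rank is $r=r_d(T)=|\mathcal Q_d(T)|$.*

The numbers $\sqrt q$ are linearly independent over $\mathbb Q$ (Besicovitch, 1940), so $r$ is the dimension of the rational span of the arc lengths. We use the following consequence of the subspace theorem (Schmidt, 1980, Chapter VI). If $\omega_1,\dots,\omega_r$ are real algebraic numbers, linearly independent over $\mathbb Q$, then for each $\eta>0$ there is $C>0$ with

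$$|\langle k,\omega\rangle|\ge C^{-1}\|k\|_\infty^{1-r-\eta}\qquad\text{for all }k\in\mathbb Z^r\setminus\{0\}.\tag{4}$$

Our standing assumptions are

$$d\ge2,\qquad\sqrt5\le T<\infty,\qquad\rho\ge2(p-1)T,\qquad0<\tau\le\tfrac12\,16^{-1/\alpha}.\tag{A}$$

The second gives $r\ge3$. Some condition like the third is needed, because by (2) no optimal plan uses an arc of length at least $2R$. Throughout, $n$ is sufficiently large. This threshold and the constants in $\lesssim,\gtrsim,\asymp$ depend only on $d,T,\rho,p,\tau$, and on $\eta\in(0,1)$ where it appears.

## 3 THE LIMITS OF THE MAIN DIAGONAL BLOCK METHOD

### 3.1 The Growth Constant

The *alternating cost* of a simple cycle of arcs is the difference between the costs of its two perfect matchings. Let $\gamma$ be the least nonzero absolute value of an alternating cost, with $\gamma=\infty$ if there is none.

**Proposition 1.** *For any nonnegative cost, any set of arcs, any masses in $(0,1]$ and every $\pi\in\mathcal L_0$,*

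$$\operatorname{dist}(\pi,\Pi^\star)^2\lesssim N^2\Delta(\pi)+N\min\{1,\Delta(\pi)/\gamma\}^2,\tag{5}$$

*with a constant depending only on $p$ and $\rho$. In particular, $\tilde\mu\lesssim N^2+N/\gamma$.*

The $\ell_1$, $\ell_\infty$ and squared Euclidean costs have $\gamma\ge1$, so they give $\tilde\mu\lesssim N^2$. For the Euclidean cost, the term $N/\gamma$ dominates in the worst case.

**Theorem 1.** *Under (A), for every $\eta\in(0,1)$,*

$$N^r\lesssim G(n)\lesssim N^{r+\eta}.$$

A bound of the same kind holds when pruning is lossless or absent, with a smaller exponent that we do not claim to be sharp.

**Proposition 2.** *Let $d,\tau$ be as in (A), let $T\le\infty$, and suppose that $S=\min\{T,2R\}\ge72$. Then $G(n)\gtrsim N^{r_d(S/32)}$.*

### 3.2 The Number of Iterations

A large growth constant could come from plans that the method never visits. The next theorem rules this out. For either R-MDB or GS-MDB started at the zero plan, let $I(n,\varepsilon)$ be the supremum, over $\mu,\nu\in\mathcal M_\tau$, of the expected number of iterations until $\Delta\le\varepsilon N$.

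**Theorem 2.** *Assume (A) and $p=2$. There is $\varepsilon_0>0$, independent of $n$, such that for both selection rules, all $\eta\in(0,1)$ and all $0<\varepsilon\le\varepsilon_0$,*

$$\min\Big\{\frac1\varepsilon,\ N^{r-\eta}+N^2\log\frac1\varepsilon\Big\}\ \lesssim\ I(n,\varepsilon)\ \lesssim\ \min\Big\{\frac1\varepsilon,\ N^{r+\eta}+N^2\log\frac1\varepsilon\Big\}.$$

**Remark 1.** The best resolution-independent guarantee is therefore $\Theta(1/\varepsilon)$, and it is tight down to $\varepsilon=N^{-r+o(1)}$. The least factor $\kappa_n$ such that $I(n,\varepsilon)\le\kappa_n\log(1/\varepsilon)$ for all $\varepsilon\le\varepsilon_0$ is $N^{r+o(1)}$.

### 3.3 Other Partitions, Exact Steps, and Momentum

**Theorem 3.** *Under (A), there are $\mu,\nu\in\mathcal M_\tau$ and $\pi^0\in\mathcal L_0$ such that every sequence of plans with $\Delta(\pi^t)\le\Delta(\pi^0)/2$ satisfies the following.*

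1. *If every step decreases $F$ by at least $\kappa\sum_e|\pi_e^{j+1}-\pi_e^j|^{1+\beta}$, with $\kappa>0$ and $\beta\in(0,1]$, then $t^\beta\gtrsim\kappa N^r$.*
2. *For any good partitions and any selection rule, the update (3) needs $t\gtrsim N^{r/\alpha}$, and exact block minimization needs $t\gtrsim N^r$.*
3. *Let $p=2$, and let $\Lambda$ be at least the Lipschitz constant of $\nabla F$. If $\pi^{j+1}=(\hat\pi^j-\nabla F(\hat\pi^j)/\Lambda)_+$, where $\hat\pi^j=\pi^j+\beta_j(\pi^j-\pi^{j-1})$, $\beta_j\in[0,1]$ and $\pi^{-1}=\pi^0$, then $t\gtrsim N^{r/2}$.*

For $p=2$ the exponents $r$ and $r/2$ are attained. By Theorem 4 of P&S, MDB halves the expected gap from any plan in $\mathcal L_0$ in $O(1+\tilde\mu)$ iterations. FISTA does so in $O(1+\sqrt{\tilde\mu})$ iterations, since its gap is at most $2\Lambda\operatorname{dist}(\pi^0,\Pi^\star)^2/(t+1)^2$ (Beck & Teboulle, 2009) and we may take $\Lambda\lesssim1$.

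## 4 EXPLICIT EXPONENTS

Table 1 lists some small cases. The image experiments of P&S with $\rho=1$, $p=1.1$ and $T\in\{3,4\}$ satisfy the conditions on $d,T,\rho$ in (A), so the first two rows give the worst case for those parameters.

**Table 1:** Worst-case growth constant under (A).

| $d$ | $T$ | $\mathcal Q_d(T)$ | $r$ | $G(n)$ |
|---|---|---|---|---|
| 2 | 3 | 1, 2, 5 | 3 | $n^{6+o(1)}$ |
| 2 | 4 | 1, 2, 5, 10, 13 | 5 | $n^{10+o(1)}$ |
| 2 | 5 | 1, 2, 5, 10, 13, 17 | 6 | $n^{12+o(1)}$ |
| 3 | 4 | 1, 2, 3, 5, 6, 10, 11, 13, 14 | 9 | $n^{27+o(1)}$ |

For large $T$, the classical counts of sums of two and three squares give $r=\Theta(T^2/\sqrt{\log T})$ when $d=2$, and $r=\Theta(T^2)$ when $d\ge3$.

## 5 CONCLUSION AND LIMITATIONS

P&S shows that pruning reduces the number of blocks to $O(T^d)$. For the Euclidean cost under (A), pruning also fixes the degree of the polynomial that governs the worst-case linear rate. A sharper analysis of MDB cannot lower that degree.

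**Limitations:** Our results are asymptotic and worst-case. The hard images have empty pixels and tuned intensities, so they do not conflict with fast convergence on natural data. The constants are not optimized, and those coming from (4) are ineffective. The exact exponent requires (A), and Theorem 2 requires $p=2$. The lower bounds concern the stated methods: an algorithm that pushes mass around a whole cycle at once escapes them.

## A TECHNICAL APPENDIX

### A.1 The Error Bound

**Proof of Proposition 1.** Let $\pi^\star$ be the optimal plan nearest to $\pi$, with marginals $y^\star$, and write $\Delta=\Delta(\pi)$. Then

$$\Delta=\langle\nabla F(\pi^\star),\pi-\pi^\star\rangle+\sum_iD_i(y_i),\qquad D_i(y)=f_i(y)-f_i(y_i^\star)-f_i'(y_i^\star)(y-y_i^\star).\tag{6}$$

If $y_i^\star>0$, some arc at $i$ carries mass, so its partial derivative vanishes. By (2), this gives $y_i^\star\le Y:=2^{1/\alpha}$. Moreover, $f_i''(y)\ge\rho y^{\alpha-1}\gtrsim1$ on $(0,Y+1]$. Together with convexity, this yields

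$$D_i(y)\gtrsim\min\{|y-y_i^\star|^2,\ |y-y_i^\star|\}.\tag{7}$$

By flow decomposition (Ahuja et al., 1993, Chapter 3), $\pi-\pi^\star=\sum_z\theta_zz$ with $\theta_z>0$. Each $z$ is the alternating $\pm1$ vector of a simple path or cycle, and its nonzero entries have the same signs as those of $\pi-\pi^\star$. The weights of the paths sum to $\frac12\|y-y^\star\|_1$.

Each $\pi^\star+\theta_zz$ lies coordinatewise between $\pi^\star$ and $\pi$. It is thus feasible, and so $\langle\nabla F(\pi^\star),z\rangle\ge0$. A cycle leaves the marginals unchanged, so for a cycle this inner product equals $\langle c,z\rangle$. It cannot vanish, since $\pi^\star+\theta_zz$ would then be an optimal plan nearer to $\pi$. Hence (6) gives

$$\sum_{\text{cycles}}\theta_z\le\Delta/\gamma,\qquad\sum_iD_i(y_i)\le\Delta.$$

By (7), Cauchy–Schwarz and $\Delta\le2\rho N$, we get $\|y-y^\star\|_1\lesssim\sqrt{N\Delta}+\Delta\lesssim\sqrt{N\Delta}$. Every $z$ has norm at most $\sqrt{2N}$. The path part of $\pi-\pi^\star$ therefore has squared norm $\lesssim N^2\Delta$, and the cycle part $\xi$ satisfies $\|\xi\|^2\le2N\Delta^2/\gamma^2$.

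Finally, at each source the entries of $\xi$ sum to zero, and $\xi\ge-\pi^\star$. Their absolute values therefore sum to at most $2Y$, so $\|\xi\|^2\le4Y^2N$. This proves (5). The last claim follows from $\min\{1,x\}^2\le x$. ∎

### A.2 The Hard Instances

Assume (A) and put $b=\lfloor T\rfloor\ge2$. Let $v_1$ be an axis vector of length $b-1$. For each $q\in\mathcal Q_d(T)\setminus\{1\}$, take a longest lattice vector whose length is an integer multiple of $\sqrt q$ and at most $T$. This length exceeds $T/2$, since otherwise we could double the vector. Call these vectors $v_2,\dots,v_r$, and set

$$\omega_j=\|v_j\|-b,\qquad M=2\max_j|\omega_j|\le T.$$

The $\omega_j$ are algebraic and linearly independent over $\mathbb Q$, and $\omega_1=-1$. Since $R\ge2T$,

$$\|v_j\|_\infty\le b,\qquad R\ge4,\qquad b/2+M\le3R/4.\tag{8}$$

Let $\bar n$ be the largest even integer not exceeding $n/(72b)$. Set $J=\bar n^d$ and $\ell=34J$, so that $J\asymp\ell\asymp N$.

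**Lemma 1 (polygon).** *Take any sequence of $J$ labels in $\{0,\pm\omega_1,\dots,\pm\omega_r\}$. There is a closed polygon with distinct lattice vertices $x_0,\dots,x_{\ell-1}\in[1,n/2]^d$ and side lengths $c_e=\|x_{e+1}-x_e\|\in\{b,\|v_1\|,\dots,\|v_r\|\}$ with the following properties.*

1. *The sides form $J$ cells of 34 consecutive sides. In each cell, $(-1)^e(c_e-b)$ equals the label of the cell on two sides and vanishes on the others.*
2. *Vertices at least three steps apart along the polygon are at distance at least $2b$.*

**Proof.** Since $\bar n$ is even and $d\ge2$, the grid graph $[\bar n]^d$ has a Hamiltonian cycle. Scale it by $24b$. Each of its $J$ edges becomes a *run* of 24 steps $b\mathbf a$, where $\mathbf a$ is a unit axis vector.

For each run, choose a unit axis vector $\mathbf a'\perp\mathbf a$. If its label is $0$, put $v=b\mathbf a'$. If its label is $\pm\omega_j$, let $v$ be a signed coordinate permutation of $v_j$ with $\langle v,\mathbf a'\rangle>0$. Replace three consecutive steps of the run by the thirteen-step detour

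$$\underbrace{b\mathbf a',\ b\mathbf a',\ v,\ b\mathbf a',\ b\mathbf a'}_{\text{first leg}},\quad\underbrace{b\mathbf a,\ b\mathbf a,\ b\mathbf a}_{\text{top}},\quad\underbrace{-b\mathbf a',\ -b\mathbf a',\ -v,\ -b\mathbf a',\ -b\mathbf a'}_{\text{second leg}}.$$

The displacement is unchanged, and the cell now has 34 sides. The indices of the sides $v$ and $-v$ differ by eight. They are both even if the detour starts after 10 steps of the run, and both odd if it starts after 11. Choosing the start according to the sign of the label gives property 1.

We check property 2 in the $\ell_\infty$ norm. A cell consists of five pieces: a straight part, a leg, the top, a leg and a straight part.

- *The same piece.* Three consecutive steps advance by at least $2b$ along $\mathbf a$ or $\pm\mathbf a'$, and no step goes back.
- *Consecutive pieces.* One of them is a leg. If its vertex is at least two steps from the common corner, the $\mathbf a'$-coordinates differ by at least $2b$. Otherwise the other vertex is at least two steps from the corner, and the $\mathbf a$-coordinates differ by at least $2b$.
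- *Other pieces of one cell.* The top is at least $4b$ from the straight parts along $\mathbf a'$. All remaining pairs are at least $3b-\|v\|_\infty\ge2b$ apart along $\mathbf a$.
- *Different cells.* A detour lies within $5b$ of the midpoint of its run, and this midpoint is at least $12b$ from every other run. So a detour is at least $2b$ from every other cell. Two runs are either at least $24b$ apart or share an endpoint. In the second case they are collinear or perpendicular, and vertices closer than $2b$ are both within one step of that endpoint.

No step is zero and no two consecutive steps cancel, so all vertices are distinct. The polygon lies in $[19b,\,n/3+5b]^d\subset[1,n/2]^d$. ∎

Call $\sigma\in[0,1/100]$ *admissible* if $\sigma=2\langle k,\omega\rangle/(17J)$ for some $k\in\mathbb Z^r$ with $\|k\|_1\le J$.

**Lemma 2 (near-ties).** *(i) There is an admissible $\sigma$ with $0<\sigma\lesssim N^{-r}$. (ii) For every $\sigma_1\in[N^{-r+\eta},1/200]$, there is an admissible $\sigma\in[\sigma_1,2\sigma_1]$.*

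**Proof.** For an integer $Q\ge1$, the $(Q+1)^r$ numbers $\langle k,\omega\rangle$ with $k\in\{0,\dots,Q\}^r$ are distinct and lie in an interval of length $rMQ$. Subtracting the closest two gives a vector $k'$ with

$$\|k'\|_\infty\le Q,\qquad0<\langle k',\omega\rangle\le rMQ^{1-r}.\tag{9}$$

The choice $Q=\lfloor J/r\rfloor$ proves (i).

For (ii), put $\theta=17J\sigma_1/2$. We need $\langle k,\omega\rangle\in[\theta,2\theta]$. If $\theta\ge1$, take $k=(-\lceil\theta\rceil,0,\dots,0)$, which has $\|k\|_1\le2\theta\le J$.

If $\theta<1$, apply (9) with $Q=\lceil(rM/\theta)^{1/(r-1)}\rceil$, so that $\langle k',\omega\rangle\le\theta\asymp Q^{1-r}$. Take $k=jk'$ with $j=\lceil\theta/\langle k',\omega\rangle\rceil$. Then $\langle k,\omega\rangle\in[\theta,2\theta]$. Inequality (4) with $\eta'=\eta/(r-1)$ gives $j\lesssim Q^{\eta'}$. Since $\theta\gtrsim N^{1-r+\eta}$, we also have $Q\lesssim N^{1-\eta'}$. Hence $\|k\|_1\lesssim Q^{1+\eta'}\lesssim N^{1-\eta'^2}$, which is less than $J$ for large $n$. ∎

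We now choose masses that spread the near-tie evenly over the polygon. Put $s=8^{-1/\alpha}$. Let $\pi^{\rm od}$ and $\pi^{\rm ev}$ be the plans with mass $s$ on each odd side and on each even side, respectively.

**Lemma 3 (masses).** *For every admissible $\sigma$, there is an instance in $[1,n/2]^d$, with masses in $[2\tau,1]$, whose graph is a single cycle of length $\ell$. The plan $\pi^{\rm od}$ is optimal, and*

$$\Delta(\pi)=\sigma\sum_{e\ \rm even}\pi_e+\sum_iD_i(\pi_{i-1}+\pi_i),\tag{10}$$

*where $D_i$ is as in (6) with $y_i^\star=s$.*

**Proof.** Let $k$ witness the admissibility of $\sigma$. Give $|k_j|$ cells the label $\operatorname{sign}(k_j)\omega_j$, and give the remaining cells the label $0$. The $J$ numbers $2\cdot\text{label}-17\sigma$ sum to zero, and each has absolute value at most $M+17\sigma$. Order them so that each term has sign opposite to the preceding partial sum whenever that sum is nonzero. All partial sums then have absolute value at most $M+17\sigma$.

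Apply Lemma 1 to this order. Make the even vertices sources and the odd vertices targets. Since $2b>T$, the arcs are exactly the sides of the polygon. Define

$$\bar c_e=c_e-\sigma\mathbf 1_{\{e\text{ even}\}},\qquad u_i=\sum_{0\le e<i}(-1)^e(\bar c_e-b),\qquad P_i=R-\frac b2+(-1)^iu_i.$$

Each cell contributes $2\cdot\text{label}-17\sigma$ to $u$. Thus $u_\ell=u_0=0$, and all around the cycle

$$P_e+P_{e+1}=2R-\bar c_e.\tag{11}$$

Inside a cell, $u_i$ is within $17\sigma$ of a convex combination of its values at the two ends of the cell. Hence $|u_i|\le M+34\sigma$, and (8) gives $|P_i-R|\le7R/8$.

Set $m_i=s(R/P_i)^{1/\alpha}$. These masses lie in $[16^{-1/\alpha},1]\subset[2\tau,1]$, and $f_i'(s)=P_i-R$. By (11),

$$\partial_eF(\pi^{\rm od})=c_e+P_e+P_{e+1}-2R=\sigma\mathbf 1_{\{e\text{ even}\}}.$$

So $\pi^{\rm od}$ is optimal, and expanding $F$ around it as in (6) gives (10). ∎

### A.3 Proofs of the Main Results

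**Proof of Theorem 1.** Every alternating cost has the form $\sum_{q\in\mathcal Q_d(T)}k_q\sqrt q$ with integers $|k_q|\le2NT$. By (4),

$$\gamma\gtrsim N^{1-r-\eta},\tag{12}$$

and Proposition 1 gives the upper bound.

For the lower bound, take $\sigma$ from Lemma 2(i) and the instance from Lemma 3. By (10) and (7), $\pi^{\rm od}$ is the unique minimizer, $\Delta(\pi^{\rm ev})=\sigma s\ell/2$, and $\Delta(0)\gtrsim\ell$. Thus $\pi^{\rm ev}\in\mathcal L_0$ for large $n$. Since $\|\pi^{\rm ev}-\pi^{\rm od}\|^2=s^2\ell$, we obtain $\tilde\mu\ge2s/\sigma\gtrsim N^r$. ∎

**Proof of Proposition 2.** Take $b=\lfloor S/2\rfloor+1\le T$, and again let $v_1$ have length $b-1$. For each $q\in\mathcal Q_d(S/32)\setminus\{1\}$, take a lattice vector of length at most $S/32$ that gives rise to $q$. Some integer multiple of it has length in $[b-S/32,b)$, and we use these multiples as the other $v_j$. Then $M\le S/16\le R/8$ and $b/2\le5R/8$, so (8) holds.

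Lemma 1, Lemma 2(i) and the choice of masses in Lemma 3 now apply with $r=r_d(S/32)$. The only change is that chords of the polygon may survive pruning. Such a chord $e=(i,j)$ has $T\ge c_e\ge2b>S$, which forces $S=2R$. Hence $\partial_eF(\pi^{\rm od})=c_e+P_i+P_j-2R>0$. So $\pi^{\rm od}$ remains the unique minimizer, and the previous proof applies. ∎

**Proof of Theorem 2.** Here $\alpha=1$, $R=\rho$ and $L^\star\le2\rho/\tau$.

**Part 1: the upper bound.** All iterates lie in $\mathcal L_0$. Since $f_i''\ge\rho$, on this set we have $\|y-y^\star\|^2\le2\Delta/\rho\le4N$, and hence $\|\pi\|^2\le\|y\|^2\lesssim N$. Put $g=N^{1-r-\eta}$. Combining this bound with (5) and (12) gives

$$\operatorname{dist}(\pi,\Pi^\star)^2\lesssim\Phi(\Delta),\qquad\Phi(x):=\min\{N,\ N^2x+Nx^2/g^2\}.$$

Note also that $\Delta\lesssim\Phi(\Delta)$. As in P&S, insert the step $\beta(\pi^\star-\pi)$ into (3), where $\pi^\star$ is the nearest minimizer and $\beta\in[0,1]$. By convexity,

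$$\sum_vH_v\ge\beta\Delta-\tfrac12L^\star\beta^2\operatorname{dist}(\pi,\Pi^\star)^2.$$

Choose $\beta$ to be a small constant times $\Delta/\Phi(\Delta)$. Under both rules, the conditional expected decrease is at least $K^{-1}\sum_vH_v\gtrsim\Delta^2/\Phi(\Delta)$.

The iterations that start with $\Delta\in(x,2x]$ decrease $F$ by at most $2x$ in total. Since $\Phi(2x)\le4\Phi(x)$, their expected number is $\lesssim\Phi(x)/x$. We sum this over the $O(\log(1/\varepsilon))$ values $x=2^j\varepsilon N<2\rho N$ with $j\ge0$, in two ways.

- Using $\Phi\le N$, the sum is at most $2/\varepsilon$.
- The terms with $x>g$ contribute at most $2N/g$. Those with $x\le g$ contribute at most $\sum(N^2+Nx/g^2)\lesssim N^2\log(1/\varepsilon)+N/g$.

Since $N/g=N^{r+\eta}$, the upper bound follows.

**Part 2: every block is selected early.** We enlarge each instance used below by adding isolated arcs in the region where the first coordinate exceeds $2n/3$. For every $v$ with $\|v\|\le T$, add $\gtrsim N$ pairs consisting of a source at a point $x$ and a target at $x+v$, both of mass $\tau$. Taking the points $x$ from a sublattice of spacing $\lceil4T\rceil$ keeps the pairs isolated. Now $L^\star=2\rho/\tau$. The problem decouples, so the total gap is at least the gap of the original component.

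Until $B_v$ is first selected, its added arcs carry no mass and have partial derivative $\|v\|-2\rho\le-\rho$. Hence $H_v\gtrsim N$. So every GS iteration decreases $F$ by $\gtrsim N$ as long as some block has not been selected. Since $0\le F\le2\rho N$, GS-MDB selects every block within a constant number $t_0$ of iterations.

If we also take $t_0\ge K\log(2K)$, R-MDB does the same with probability at least $1/2$. We work on this event, which costs at most a factor two in expectation.

**Part 3: slow drift around the cycle.** Take an instance from Lemma 3. Put $h_e=\pi_e$ for even $e$ and $h_e=s-\pi_e$ for odd $e$. Let $w_i=\rho/(m_iL^\star)\in[\tau/2,1/4]$ and $\sigma'=\sigma/L^\star$. By (10), updating arc $e$ performs

$$h_e\leftarrow\Big((1-w_e-w_{e+1})h_e+w_eh_{e-1}+w_{e+1}h_{e+1}-\sigma'\mathbf 1_{\{e\text{ even}\}}\Big)_+.\tag{13}$$

Indeed, $0\le h\le s$ holds initially and is preserved by (13), so the constraint $\pi_e\ge0$ never alters the update of an odd arc.

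Odd arcs start at $h_e=s$ and keep at least half of their value at each update. They therefore stay at least $2^{-t_0}s$ up to time $t_0$. At its first update, an even arc reaches at least $\frac\tau22^{-t_0}s-\sigma'$. Each later update leaves it at least $h_e/2-\sigma'$.

Put $\kappa_1=\tau s\,4^{-t_0-1}$ and suppose that $\sigma'\le\kappa_1/2$. Then at time $t_0$,

$$\min_eh_e\ge2\kappa_1-2\sigma'\ge\kappa_1.\tag{14}$$

By (13), the minimum of $h$ drops by at most $\sigma'$ per iteration. It thus stays at least $\kappa_1/2$ for a further $\lfloor\kappa_1/(2\sigma')\rfloor$ iterations. During that time, (10) gives $\Delta\ge\sigma\ell\kappa_1/4\ge\kappa_2\sigma N$ for a constant $\kappa_2>0$. The same bound holds at earlier times because $\Delta$ is nonincreasing.

Choose $\sigma$ by Lemma 2(ii) with $\sigma_1=\max\{2\varepsilon/\kappa_2,\ N^{-r+\eta}\}$. For small $\varepsilon_0$ and large $n$, we have $\sigma_1\le1/200$ and $\sigma'\le\kappa_1/2$. The gap then exceeds $\varepsilon N$ for $\gtrsim1/\sigma$ iterations, so

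$$I(n,\varepsilon)\gtrsim\min\{1/\varepsilon,\ N^{r-\eta}\}.\tag{15}$$

**Part 4: the logarithmic term.** If $\varepsilon>N^{-3}$, then $N^2\log(1/\varepsilon)\lesssim N^{r-\eta}$ because $r\ge3$, and (15) suffices. Suppose now that $\varepsilon\le N^{-3}$.

Take the instance of Lemma 3 with $k=0$. Then $\sigma=0$, and all $w_i$ have a common value $w$. Delete the nodes $0$ and $\ell-1$, and set $\ell'=\ell-2$. What remains is a path with arcs $1,\dots,\ell'-1$, whose odd arcs still form a perfect matching. Formulas (10), (13) and (14) hold on these arcs, with $h_0=h_{\ell'}=0$.

Let $\vartheta$ be the least positive number with $\sin(\ell'\vartheta)=0$, and put $\lambda=1-2w(1-\cos\vartheta)$. Then $0<1-\lambda\lesssim N^{-2}$. We claim that

$$h_e^t\ge\kappa_1\lambda^{t-t_0}\sin(e\vartheta)\qquad\text{for all }t\ge t_0.$$

At $t=t_0$ this follows from (14). For the inductive step, an arc that is not updated keeps the bound. For an updated arc, the average in (13) is monotone and multiplies the profile $\sin(e\vartheta)$ by $\lambda$. This proves the claim.

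By (10) and Cauchy–Schwarz,

$$\Delta(\pi^t)\ge\frac\rho2\sum_{i=1}^{\ell'/2}(h_i^t-h_{i-1}^t)^2\ge\frac{\rho\,(h_{\ell'/2}^t)^2}{\ell'}\gtrsim\frac{\lambda^{2t}}N\qquad(t\ge t_0).$$

Reaching $\Delta\le\varepsilon N$ therefore requires $\lambda^{2t}\lesssim\varepsilon N^2\le\varepsilon^{1/3}$, that is, $t\gtrsim N^2\log(1/\varepsilon)$. Together with (15), this proves the lower bound. ∎

**Proof of Theorem 3.** Use the instance from the proof of Theorem 1 and start at $\pi^0=\pi^{\rm ev}$. The initial gap is $\Delta_0=\sigma s\ell/2$, with $\sigma\lesssim N^{-r}$. If $\Delta(\pi^t)\le\Delta_0/2$, then by (10) the mean of $\pi^t$ over the even arcs is at most $s/2$. Jensen's inequality gives, for every $\beta\in(0,1]$,

$$\sum_e|\pi_e^t-\pi_e^0|^{1+\beta}\ge\frac\ell2\Big(\frac s2\Big)^{1+\beta}\ge\frac{\ell s^2}8.\tag{16}$$

**Part 1.** By Hölder's inequality, the left side of (16) is at most

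$$t^\beta\sum_{j<t}\sum_e|\pi_e^{j+1}-\pi_e^j|^{1+\beta}\le t^\beta\Delta_0/\kappa.$$

Hence $t^\beta\ge\kappa s/(4\sigma)\gtrsim\kappa N^r$.

**Part 2.** The minimizer $\delta$ of (3) satisfies $\partial_eF\cdot\delta+L^\star|\delta|^{1+\alpha}\le0$. By the descent lemma on each coordinate of a good block, Part 1 applies with $\beta=\alpha$ and $\kappa=\alpha L^\star/(1+\alpha)$. Varying one coordinate from the zero plan in (2) shows that $L^\star\ge2R$. Hence $t\gtrsim N^{r/\alpha}$.

With exact block minimization, the iterates and the segments between them lie in $\{\Delta\le\Delta_0\}$, and $\Delta_0\le1$ for large $n$. By (7), the marginals are bounded on this set, so $f_i''\gtrsim1$ there. Since the block is good, $F$ is strongly convex along each step, with modulus $\gtrsim1$. Optimality of the step then gives a decrease $\gtrsim\|\pi^{j+1}-\pi^j\|^2$, and Part 1 applies with $\beta=1$.

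**Part 3.** For $p=2$, $F$ is a convex quadratic on the whole space. The projected gradient inequality (Beck & Teboulle, 2009, Lemma 2.3) gives

$$F(\pi^{j+1})+\tfrac\Lambda2\|\pi^{j+1}-\pi^j\|^2\le F(\pi^j)+\tfrac\Lambda2\|\hat\pi^j-\pi^j\|^2\le F(\pi^j)+\tfrac\Lambda2\|\pi^j-\pi^{j-1}\|^2.$$

Every step therefore has squared length at most $2\Delta_0/\Lambda=\sigma s\ell/\Lambda$. By (16) with $\beta=1$, we get $t^2\ge\Lambda s/(8\sigma)$. Since $\Lambda\ge2\rho$, this gives $t\gtrsim N^{r/2}$. ∎
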